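# A short proof of almost-global sliding mode tracking on Lie groups, under growth and instability conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary stability proof for the geometric sliding mode controller of Espindola and Tang, for fully-actuated mechanical systems on Lie groups. Their tracking theorem is false as printed, so a corrected statement is proved for the same controller and all positive gains. The kinematic law is taken to be smooth, to have finitely many zeros, and to decrease an error function away from them, exponentially near the identity. Local exponential stability then holds for every reference. Convergence from an open set of initial states of full measure holds under three further conditions: the error function obeys a growth bound, the undesired kinematic equilibria are linearly unstable, and the reference velocity grows more slowly than the sliding variable decays. Counterexamples show that none of the three can be omitted. The proof consists of three differential inequalities and uses no cascade or invariant-manifold theorem.

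*Key words:* Geometric control; Lie groups; Sliding mode control; Almost-global stability.

## 1 Introduction

Sliding mode control (Utkin 1977) splits a tracking problem in two. A reaching law sends a sliding variable to zero, and a kinematic law removes the configuration error on the set where that variable vanishes. Espindola & Tang (2023) developed such a design for mechanical systems on Lie groups, called geometric sliding mode control (GSMC). Their main result, Theorem 9, asserts almost-global asymptotic stability and local exponential stability of the tracking error.

Their proof makes the tangent bundle a Lie group, shows that the sliding set is a subgroup, and then joins a reaching theorem to a lemma about motion on that subgroup. However, a trajectory that starts off the subgroup never reaches it, so the lemma does not apply to it. The decaying sliding variable can steer such a trajectory to an undesired equilibrium, or to infinity. Both happen under the hypotheses of Theorem 9 (Appendix A). That theorem therefore cannot be proved as printed, and we prove a corrected form of it directly.

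### 1.1 Related work

Almost-global tracking is usually obtained by making the error dynamics autonomous and applying the energy argument of Koditschek (1989), as in Maithripala et al. (2006) and Welde & Kumar (2024). Sliding subgroups were introduced on $SO(3)$ by Gómez Cortés et al. (2019). Their controller reaches the subgroup in finite time.

The closest complete argument known to us is that of Welde et al. (2023) for autonomous cascades. It uses chain recurrence for asymptotically autonomous semiflows and the stable manifold theorem. Angeli & Praly (2011) treat exogenous disturbances under the linear instability condition adopted below, and Muşat & Boumal (2026) prove a center-stable set theorem for nonautonomous iterations. These results do not apply directly here, because the differential equation of the sliding variable depends on both time and the configuration error.

The devices in our proof have known sources. The reaching identity is that of Espindola & Tang (2023), and is rederived here. Growth bounds on a Lyapunov function are standard for cascades (Sepulchre et al. 1997). Evaluating an indefinite quadratic form on the difference of two solutions is the cone condition of hyperbolic dynamics (see Zgliczyński 2009). Jin et al. (2017) compare two trajectories along an escape direction to bound the volume of the set that stays near a saddle.

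### 1.2 Contributions

For the kinematic laws of Definition 3.1, the contributions are as follows: (1) local exponential stability is proved with constants independent of the reference; (2) almost-global asymptotic stability is proved under the growth and instability conditions (A1)–(A3) of Section 3; and (3) it is shown that no one of these conditions can be omitted, and that "almost every initial state" cannot be replaced by the sets of initial states in the original theorem.

The group structure on the tangent bundle, the subgroup property, the covariant derivatives and the oddness of the kinematic law all drop out of the argument. Beyond calculus and basic facts on differential equations, it needs only Barbalat's lemma and Fubini's theorem.

### 1.3 Organization

Sections 2 and 3 describe the plant and the kinematic laws. Section 4 contains the whole proof, Section 5 applies it to attitude tracking, and Section 6 concludes. The counterexamples are in Appendix A, on which the proof does not depend.

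## 2 Mechanical systems and tracking errors on Lie groups

Let $G$ be an $n$-dimensional Lie group with identity $e$ and Lie algebra $\mathfrak g$, and write $g\cdot\nu$ for the left translate of $\nu\in\mathfrak g$ to $T_gG$. The inertia tensor $\mathbb I$ is an inner product on $\mathfrak g$, with norm $|\cdot|$. An orthonormal basis identifies $\mathfrak g$ with $\mathbb R^n$. Define the matrix $C(\nu)$ by

$$\eta^TC(\nu)\zeta=\mathbb I(\nu,[\zeta,\eta]),\qquad \zeta,\eta\in\mathfrak g,$$

that is, $C(\nu)\zeta=\mathbb I^\sharp(\mathrm{ad}^*_\zeta\mathbb I^\flat(\nu))$. It is linear in $\nu$, and it is skew-symmetric because the bracket is. The fully-actuated system without disturbances is

$$\dot g=g\cdot\nu,\qquad \dot\nu=C(\nu)\nu+f_u. \tag{1}$$

Let $g_r:[0,\infty)\to G$ be a twice differentiable reference with body velocity $\nu_r$, and set

$$g_e=g_r^{-1}g,\qquad \eta_r=\mathrm{Ad}_{g_e^{-1}}\nu_r,\qquad \nu_e=\nu-\eta_r.$$

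Then $\dot g_e=g_e\cdot\nu_e$. The goal is to bring $h_e=(g_e,\nu_e)$ to $f=(e,0)$. A subset of $G\times\mathfrak g$ is *null* if it has Lebesgue measure zero in every chart.

## 3 Kinematic Control and Stability Conditions

Let $V:G\to\mathbb R_{\ge0}$ be smooth and proper, vanish only at $e$, and have a nondegenerate Hessian there. Write $|\mathrm dV(g)|=\max_{|\zeta|=1}\langle \mathrm dV(g);g\cdot\zeta\rangle$.

**Definition 3.1 (Kinematic control law).** Let $\nu_u:G\to\mathfrak g$ be smooth with $\nu_u(e)=0$, and put $D(g)=\langle \mathrm dV(g);g\cdot\nu_u(g)\rangle$. We call $\nu_u$ a kinematic control law if

- (a) $D(g)>0$ whenever $\nu_u(g)\neq0$;
- (b) $D\ge\gamma V$ on a neighborhood $\mathcal U$ of $e$, for some $\gamma>0$;
- (c) the set $\mathcal O_u=\{g\ne e:\nu_u(g)=0\}$ is finite.

This is the setting of Espindola & Tang (2023), with its tacit requirements made explicit. They use smoothness in their Lemmas 1 and 4, and they assert (c) just after their definition. They write (b) as $D=yV$ with $y$ a positive function. We read $y$ as bounded away from zero near $e$, since otherwise $V=x^2$, $\nu_u=x^3$ on $\mathbb R$ already contradicts exponential stability. They also require $V$ to be a Morse function and $\nu_u$ to be odd, $\nu_u(g^{-1})=-\nu_u(g)$. We need neither.

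Fix any gains $\lambda,k_s>0$. For $p\in\mathcal O_u$, let $A_p$ be the Jacobian of $x\mapsto-\lambda\nu_u(p\exp x)$ at $x=0$. The almost-global statement uses three conditions.

- **(A1)** $|\mathrm dV|\le c(1+V)$ on $G$, for some $c>0$.
- **(A2)** For each $p\in\mathcal O_u$, the matrix $A_p$ has an eigenvalue with positive real part.
- **(A3)** $\mathrm e^{-k_st}\nu_r(t)\to0$ as $t\to\infty$.

Condition (A1) is automatic on compact groups, and (A3) holds for every bounded reference velocity. Condition (A2) holds in the usual design, where $g\cdot\nu_u(g)$ is the gradient of a Morse function whose only local minimum is $e$. Indeed, the Hessian then has a negative eigenvalue at each $p\in\mathcal O_u$.

## 4 Stability of the GSMC

### 4.1 Reaching Stage

The sliding variable and the tracking controller of Espindola & Tang (2023, Eqs. (15) and (17)) are

$$s=\nu_e+\lambda\nu_u(g_e),\qquad f_u=C(\nu)\big(\lambda\nu_u(g_e)-\eta_r\big)-\lambda\tfrac{\mathrm d}{\mathrm dt}\nu_u(g_e)+\dot\eta_r-k_ss. \tag{2}$$

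The map $(g_e,\nu_e)\mapsto(g_e,s)$ is a diffeomorphism that fixes $f$, so we take $(g_e,s)$ as the state.

**Lemma 1 (Closed loop).** *The system (1)–(2) reads*

$$\dot g_e=g_e\cdot\big(s-\lambda\nu_u(g_e)\big),\qquad \dot s=C(\nu)s-k_ss, \tag{3}$$

*where $\nu=s-\lambda\nu_u(g_e)+\mathrm{Ad}_{g_e^{-1}}\nu_r(t)$. Along each solution,*

$$|s(t)|=\mathrm e^{-k_s(t-t_0)}|s(t_0)|,\qquad \dot V\le-\lambda D+|\mathrm dV|\,|s|. \tag{4}$$

**PROOF.** Differentiating $s=\nu-\eta_r+\lambda\nu_u(g_e)$ and inserting (1)–(2) gives (3). Skew-symmetry gives $\frac{\mathrm d}{\mathrm dt}|s|^2=-2k_s|s|^2$. Finally, $\dot V=-\lambda D+\langle\mathrm dV;g_e\cdot s\rangle$. ∎

The vector field in (3) and its state derivatives are continuous in time and state. Hence the solution map between two times is a $C^1$ diffeomorphism between open sets.

### 4.2 Tracking Control

**Theorem 2 (Tracking controller).** *Let $\nu_u$ be a kinematic control law and let $\lambda,k_s>0$. The equilibrium $h_e=f$ of (1)–(2) has the following properties.*

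*(i) Under (A1)–(A3), it is almost-globally asymptotically stable. For each $t_0\ge0$, the states $h_e(t_0)$ whose solutions converge to $f$ form an open dense set with null complement. Each of these solutions converges exponentially.*

*(ii) Even without (A1)–(A3), it is locally exponentially stable. The neighborhood and the constants do not depend on the reference or on $t_0$.*

**PROOF.** *Step 1: local exponential stability.* Since $e$ is a nondegenerate minimum, near $e$ the function $V$ is comparable to $\mathrm{dist}(g_e,e)^2$, and $|\mathrm dV|^2\le bV$ for some $b>0$. Put $m=b/(2\lambda\gamma k_s)$, so that $|\mathrm dV||s|\le\frac12\lambda\gamma V+mk_s|s|^2$ there. By (4) and Definition 3.1(b),

$$W=V+m|s|^2\quad\text{satisfies}\quad \dot W\le-\min\{\lambda\gamma/2,\,k_s\}\,W \tag{5}$$

on a small sublevel set of $W$. This set is compact, and by (5) it is forward invariant. On it, $W$ is comparable to $\mathrm{dist}(g_e,e)^2+|\nu_e|^2$, which proves (ii). It follows that convergence to $f$ is always exponential. By continuous dependence on initial states, the set in (i) is open.

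*Step 2: every solution converges.* By (4) and (A1),

$$L=\log(1+V)+\frac c{k_s}|s|\quad\text{satisfies}\quad \dot L\le-\frac{\lambda D}{1+V}\le0. \tag{6}$$

Since $L$ is proper and nonnegative, each solution stays in a compact set, exists for all $t\ge t_0$, and has $\int_{t_0}^\infty D\,\mathrm dt<\infty$. By (3), $\dot g_e$ is bounded, so $D(g_e(t))$ is uniformly continuous. A uniformly continuous integrable function tends to zero (Barbalat's lemma; Khalil 2002, Lemma 8.2). The limit set of $g_e(t)$ therefore lies in the finite set $\mathcal O_u\cup\{e\}$. It is connected, so $g_e(t)$ converges to one of these points.

*Step 3: the undesired limits attract a null set.* Fix $p\in\mathcal O_u$ and write $A=A_p$. By (A2), $Aw=\mu w$ for some complex $w\ne0$ and some $\mu$ with $\operatorname{Re}\mu>0$. Choose $a\in(0,\operatorname{Re}\mu)$ such that $2a$ is not one of the finitely many eigenvalues of the map $P\mapsto A^TP+PA$ on real symmetric matrices. Then some real symmetric $P$ solves

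$$A^TP+PA-2aP=I_n.$$

This gives $2(\operatorname{Re}\mu-a)\,w^*Pw=w^*w>0$. Hence $v^TPv>0$, where $v$ is either the real or the imaginary part of $w$.

Use the chart $g_e=p\exp x$, and let $\delta>0$ be small. Call a solution *trapped at $p$ from time $T$* if

$$|x(t)|\le\delta\quad\text{and}\quad(1+|\nu_r(t)|)\,|s(t)|\le\delta\qquad\text{for all }t\ge T.$$

For $t\ge T$, the difference $z=(\xi,\sigma)=(x_1-x_2,\,s_1-s_2)$ of two such solutions satisfies

$$\dot\xi=A\xi+\sigma+O(\delta|z|),\qquad \dot\sigma=C(\nu_1)\sigma-k_s\sigma+O(\delta|z|),$$

with constants independent of $\delta$, $t$, $T$ and the solutions. The first equation holds because $\dot x$ is a smooth function of $(x,s)$ alone, with Jacobian $(A,\ I_n)$ at the origin. In the second, the remainder is $C(\nu_1-\nu_2)s_2$, and $|\nu_1-\nu_2|=O\big((1+|\nu_r|)|z|\big)$ by the formula for $\nu$ in Lemma 1.

Let $Q=\xi^TP\xi-M|\sigma|^2$ with $M=(\|P\|^2+1)/k_s$, where $\|P\|$ is the operator norm. Skew-symmetry removes $C(\nu_1)$ from $\dot Q$, and $2\xi^TP\sigma\ge-\frac12|\xi|^2-2\|P\|^2|\sigma|^2$. Therefore

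$$\begin{aligned}\dot Q-2aQ&=|\xi|^2+2\xi^TP\sigma+2M(k_s+a)|\sigma|^2+O(\delta|z|^2)\\&\ge\tfrac12|z|^2+O(\delta|z|^2)\ \ge\ 0,\end{aligned} \tag{7}$$

once $\delta=\delta_p$ is fixed small enough. Thus $Q(t)\ge \mathrm e^{2a(t-T)}Q(T)$. Both solutions are trapped, so $Q$ is bounded, and hence $Q(T)\le0$.

It follows that the two states at time $T$ cannot differ by a nonzero multiple of $(v,0)$. So the set $E_{p,T}$ of time-$T$ states of solutions trapped at $p$ from time $T$ meets each line parallel to $(v,0)$ at most once. It is closed, by continuous dependence, and therefore null by Fubini's theorem. Its preimage at time $t_0$ is null as well.

By Step 2, (4) and (A3), a solution that does not converge to $f$ is trapped at some $p\in\mathcal O_u$ from some integer time $T\ge t_0$. Its initial state thus lies in a countable union of null sets. The complement of a null set is dense, which completes (i). ∎

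**Remark 3 (The original statement).** Theorem 9 of Espindola & Tang (2023) has no conditions (A1)–(A3). It states (i) for all initial errors in $(G\setminus\mathcal O_u)\times\mathfrak g$ and (ii) for all those in $\mathcal U\times\mathfrak g$. Example A.1 shows that both sets can contain states that do not converge to $f$, even under (A1)–(A3). Examples A.2–A.4 show that an open set of such states can appear when any one condition is removed. We do not claim that the conditions are necessary for each individual system.

**Remark 4 (Non-isolated equilibria).** Theorem 2 also holds for infinite $\mathcal O_u$, provided in (i) that every $g_e(t)$ converges. Indeed, countably many of the open sets $\{p\exp x:|x|<\delta_p\}$ cover $\mathcal O_u$, and a solution converging to a point of one of them is eventually trapped at its center. This covering device appears in Panageas & Piliouras (2017).

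## 5 Attitude Tracking of a Rigid Body

In this section $\mathfrak g\simeq\mathbb R^3$ carries the usual angular velocity coordinates, with Euclidean norm $\|\cdot\|$. Thus $|\Omega|^2=\Omega^T\mathbb J\Omega$, where the inertia matrix $\mathbb J>0$ is arbitrary. Both groups below are compact, so (A1) holds. The reference is assumed to satisfy (A3).

### 5.1 Tracking on $SO(3)$

Let $R$ have rotation angle $\phi\in[0,\pi]$ and unit axis $\mathbf n$. Following Gómez Cortés et al. (2019), take

$$V=1-\cos\phi,\qquad \nu_u(R)=\tfrac12(R-R^T)^\vee=\sin\phi\;\mathbf n.$$

Then $D=\sin^2\phi=(1+\cos\phi)V$, which gives Definition 3.1(a)–(b). The set $\mathcal O_u$ consists of all half-turns, and $A_p\mathbf n=\lambda\mathbf n$ at each of them, so (A2) holds.

Since $\mathcal O_u$ is infinite, we check the proviso of Remark 4. The angle $\phi(t)$ of the attitude error is locally Lipschitz, and $\dot\phi=\mathbf n^Ts-\lambda\sin\phi$ when $0<\phi<\pi$. At the extreme values $0$ and $\pi$, both $\sin\phi$ and $\dot\phi$ (where it exists) vanish. Hence $\lambda\|\nu_u\|\le\|s\|-\dot\phi$ almost everywhere, and $\nu_e=s-\lambda\nu_u$ is integrable. The attitude error has finite length and so converges. Both conclusions of Theorem 2 follow.

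### 5.2 Tracking on $\mathcal S^3$

For unit quaternions $q=(q_0,\vec q\,)$ with $\dot q=\frac12q\otimes(0,\Omega)$, take $V=1-q_0$ and $\nu_u(q)=\vec q$. Then $D=\frac12(1+q_0)V$. The only point of $\mathcal O_u$ is $p=(-1,0)$, where $A_p=\frac\lambda2I_3$. Theorem 2 applies directly.

**Remark 5 (The logarithmic law).** The attitude examples of Espindola & Tang (2023) use $\nu_u=\log$. This map has no continuous extension to the whole group, and we make no almost-global claim for it. On $SO(3)$, as long as $\phi<\pi$, Lemma 1 holds and $\dot\phi\le\|s\|-\lambda\phi$ almost everywhere. So every solution that avoids $\phi=\pi$ converges exponentially. This includes those with $\phi(0)<\pi$ and $|s(0)|<\lambda\pi\sqrt{j}$, where $j$ is the least eigenvalue of $\mathbb J$. The same holds on $\mathcal S^3$, with $\phi=\arccos q_0$ and $2\dot\phi$ in place of $\dot\phi$.

## 6 Conclusions

For the kinematic laws of Definition 3.1, the stability of the GSMC follows from the exact decay of $|s|$ and the inequalities (5), (6) and (7). The first gives local exponential stability for any reference. Under (A1)–(A3), the second makes every solution converge, and the third confines the undesired limits to a null set of initial states.

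## A Counterexamples

In each example $\lambda=k_s=1$, the inertia is the identity, and $\nu_u$ is an odd kinematic control law. The function $V$ is a proper Morse function with critical set $\mathcal O_u\cup\{e\}$ and no local minimum other than $e$. The hypotheses of Espindola & Tang (2023) are therefore met. In the first three examples $\nu_r=0$.

**Example A.1 (The original sets of initial states).** On the circle take $V=1-\cos\theta$ and $\nu_u=\sin\theta$, so that (A1)–(A3) hold. Lift $\theta$ to $\mathbb R$ and start from $\theta(0)=0$, $s(0)=s_0$. Then $\dot\theta=s_0\mathrm e^{-t}-\sin\theta$.

The sets $B_j=\{s_0:\theta(t)\to2\pi j\}$, $j\in\mathbb Z$, are disjoint, and they are open by local stability. Clearly $0\in B_0$. For large $s_0$ we have $\theta(1)>2\pi$, and $\theta$ cannot cross $2\pi$ downwards, so $B_0\ne\mathbb R$. Since $\mathbb R$ is connected, some $s_0$ lies in no $B_j$. This solution starts in $\{e\}\times\mathfrak g$ and does not converge to $f$.

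**Example A.2 (Without (A1)).** Teel & Hespanha (2004) showed that decaying inputs can destabilize exponentially stable systems. For an instance in the present class, let $G=\mathbb R^2$, $\alpha=x_1+x_2^3$ and $\beta=x_2$. The map $\Phi(x)=(\alpha,\beta+\alpha^3)$ is an odd diffeomorphism. Take $V=|\Phi|^2$ and $\nu_u=(\mathrm d\Phi)^{-1}\Phi$. Then $D=2V$ everywhere, $\mathcal O_u$ is empty, and

$$\dot\alpha=-\alpha+s_1+3\beta^2s_2,\qquad\dot\beta=-\beta+2\alpha^3+s_2,\qquad \dot s=-s.$$

Start in the open set where $\alpha,\beta>1$, $s_1>0$ and $s_2>3$. For $t\le1$ we have $s_1>0$ and $s_2>1$, so $\alpha$ and $\beta$ stay above $1$. Then $\frac{\mathrm d}{\mathrm dt}(\alpha+\beta)\ge\alpha^2+\beta^2\ge\frac12(\alpha+\beta)^2$. Since $\alpha+\beta>2$ initially, the solution escapes to infinity before $t=1$.

**Example A.3 (Without (A2)).** On the two-torus let $V=2-\cos\theta_1-\cos\theta_2$, $S_i=\sin\theta_i$ and $p=(0,\pi)$. Choose a smooth even function $\chi\ge0$ that equals $1$ near $e$ and $0$ near $p$. Put

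$$\nu_u=\big(S_1^3,\ S_2^3-\tfrac32S_1^2S_2\big)+\chi\,(S_1,S_2).$$

Then $D=S_1^4-\frac32S_1^2S_2^2+S_2^4+\chi(S_1^2+S_2^2)$, so Definition 3.1 holds. In the coordinates $x=(\theta_1,\theta_2-\pi)$,

$$\dot x_1=-x_1^3+s_1+O(|x|^5),\qquad \dot x_2=x_2^3-\tfrac32x_1^2x_2+s_2+O(|x|^5).$$

Consider the open set $\{0<x_1<\delta,\ |x_2|<x_1/2,\ |s|<x_1^4\}$. On its three faces, the derivatives of $x_1$, $|x_2|-x_1/2$ and $|s|-x_1^4$ are respectively

$$-x_1^3+O(x_1^4),\qquad-\tfrac18x_1^3+O(x_1^4),\qquad-x_1^4+O(x_1^6).$$

They are negative for small $\delta$. The only boundary point with $x_1=0$ is an equilibrium, which cannot be reached in finite time. The set is thus forward invariant, and none of its solutions converges to $f$.

**Example A.4 (Without (A3)).** Let $G=(\mathbb R/2\pi\mathbb Z)\times\mathbb R^2$ with the Heisenberg product

$$(\theta,z)(\theta',z')=\big(\theta+\theta'+\tfrac12(z_1z_2'-z_2z_1'),\ z+z'\big).$$

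In the coordinate basis $E_0,E_1,E_2$, the vector $E_0$ is central and $[E_1,E_2]=E_0$. Hence $C(\nu)s=\nu_0(0,-s_2,s_1)$ and $\mathrm{Ad}_{g^{-1}}E_1=E_1+z_2E_0$. With $S=\sin\theta$, take

$$V=1-\cos\theta+\tfrac12|z|^2,\qquad\nu_u=(S-z_1,\ 4z_1,\ 4z_2+S).$$

Then $D=S^2+4|z|^2+S(z_2-z_1+\frac12Sz_1)\ge\frac12S^2+2|z|^2$ and $|\mathrm dV|\le1+\frac32|z|$, so Definition 3.1 and (A1) hold. The only point of $\mathcal O_u$ is $p=(\pi,0,0)$. In the coordinates $x=(\theta-\pi,z_1,z_2)$ we have $A_px=(x_0+x_1,\,-4x_1,\,x_0-4x_2)$. This matrix has the eigenvalue $1$, so (A2) holds.

Let $\tau=\tau_0\mathrm e^{-t}$ with $\tau_0>0$, and take $\nu_r=-10E_1/\tau$. Then $\mathrm e^{-t}\nu_r$ is a nonzero constant. Put $x=\tau y$ and $s=\tau w$. The quantities $w_0$ and $w_1^2+w_2^2$ are conserved. With $\psi$ the polar angle of $(w_1,w_2)$, (3) becomes the smooth autonomous system

$$\dot y=(I_3+A_p)y+w+O(\tau),\qquad\dot\psi=-10y_2+O(\tau),\qquad\dot\tau=-\tau.$$

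It has the equilibrium $y=(21,1,0)$, $w=(-43,3,-21)$, $\tau=0$. The Jacobian in $(y,\psi,\tau)$ there has characteristic polynomial

$$(\mu+1)(\mu^4+4\mu^3+27\mu^2+12\mu+30).$$

This is Hurwitz, since its coefficients are positive and $4\cdot27\cdot12>12^2+4^2\cdot30$. A small ellipsoid around the equilibrium is therefore forward invariant, and remains so for nearby values of the two conserved quantities. For small $\tau_0$, an open set of initial states has bounded $y$, and for all of them $g_e(t)\to p$.
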